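# Estimation of a function whose relevant directions change with the location

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression function that depends on a few fixed linear features can be estimated at a low-dimensional rate. We ask whether this remains true when the features change from point to point, with no bound on their total number or on how fast they turn. We express the assumption by pointwise bounds on the eigenvalues of the Hessian, leave the eigenvectors free, and determine the minimax rate on $[0,1]^d$ up to constants.

If a $p$-smooth function has at most $a$ positive and $b$ negative Hessian eigenvalues at each point, the rate is $n^{-2p/(2p+a+b)}$. In particular, a Hessian of rank at most $s$ gives an effective dimension between $s$ and $2s$, whatever $d$ is. The effective dimension is $s$, up to a logarithmic factor in the rate, if the rank is almost everywhere constant, as it is for every analytic function. The domain matters. On the simplex the sample size needed is polynomial in $d$, while on the Euclidean ball the curse of dimensionality persists even for rank one.

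*Keywords:* curse of dimensionality, low-rank Hessian, metric entropy, multi-index models, nonparametric regression, rate of convergence.

## 1 Introduction

### 1.1 Nonparametric regression

Let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. Unless another domain is named, $\Omega=[0,1]^d$. We observe $n$ independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of an $\Omega\times\mathbb R$-valued pair $(X,Y)$ and want to recover $m(x)=\mathbf E\{Y\mid X=x\}$. The noise is sub-Gaussian: for a fixed $\sigma>0$,

$$\mathbf E\{\exp(t(Y-m(X)))\mid X\}\le \exp(\sigma^2t^2/2)\qquad(t\in\mathbb R).\tag{1}$$

The minimax risk of a function class $\mathcal F$ is

$$R_n(\mathcal F)=\inf_{m_n}\ \sup\ \mathbf E\int|m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$

The infimum runs over all estimates, and the supremum over all distributions that satisfy (1) and have $m\in\mathcal F$. Our upper bounds therefore hold for every design. Our lower bounds already hold for uniform design and Gaussian noise.

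### 1.2 Rate of convergence

Throughout, $p\ge2$, $q=\lceil p\rceil-1$ and $C>0$.

**Definition 1.** A twice continuously differentiable function $f:\Omega\to\mathbb R$ is *$(p,C)$-smooth* if its partial derivatives of orders $0,\dots,q$ exist and are bounded by $C$ in absolute value, and those of order $q$ satisfy

$$|\partial^\alpha f(x)-\partial^\alpha f(z)|\le C\|x-z\|^{p-q}\qquad(x,z\in\Omega).$$

On the boundary, derivatives are understood as continuous extensions.

For the class of all such functions the optimal rate is $n^{-2p/(2p+d)}$ (Stone, 1982).

### 1.3 Curse of dimensionality

This exponent tends to zero as $d$ grows. A standard remedy is the multi-index model $m(x)=g(Ax)$ with an unknown $s\times d$ matrix $A$, in which $s$ takes the place of $d$. The model underlies sufficient dimension reduction (Li, 1992; Hristache et al., 2001) and much of the theory of feature learning by neural networks (Bach, 2017). It requires the same $s$ directions to work at every input.

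### 1.4 Directions that change with the location

Mixtures of experts and locally weighted projection methods (Vijayakumar et al., 2005) are built for a weaker premise: few directions matter near each input, but they differ between inputs.

Suppose that $f$ is twice continuously differentiable and has the form $g(Ax)$ near each point of a dense set, with $g$ and $A\in\mathbb R^{s\times d}$ depending on the point. By continuity,

$$\operatorname{rank}D^2f(x)\le s\qquad(x\in\Omega).\tag{2}$$

Condition (2) also allows the directions to turn continuously. An example is

$$f(x)=\max_{t\in\mathbb R^s}\{\gamma(t)^\top x-\mu\|t\|^2\},$$

where $\gamma:\mathbb R^s\to\mathbb R^d$ is smooth with bounded derivatives and $\mu$ is large. The gradient is $\gamma(t(x))$, where $t(x)$ is the maximizer, so (2) holds. The gradients can nevertheless span $\mathbb R^d$.

Our question is whether a condition such as (2) is enough, by itself, to remove $d$ from the exponent. To include Hessians that are only approximately of low rank, we allow general bounds on the spectrum. Write $\lambda_1(B)\ge\dots\ge\lambda_d(B)$ for the eigenvalues of a symmetric matrix $B$.

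**Definition 2.** Let $u,v\in[0,\infty]^d$ be nonincreasing sequences. The class $\mathcal F(u,v)$ consists of the $(p,C)$-smooth functions with

$$\lambda_j(D^2f(x))\le u_j,\qquad \lambda_j(-D^2f(x))\le v_j\qquad(x\in\Omega,\ j=1,\dots,d).$$

We write $\mathcal F_{a,b}$ for the case in which the first $a$ entries of $u$ and the first $b$ entries of $v$ are infinite and all others are zero. Its members have at most $a$ positive and at most $b$ negative Hessian eigenvalues at each point.

A second way to let the directions vary is to require that the function be affine along a family of affine subspaces, which need not be parallel.

**Definition 3.** Let $U=(0,1)^d$ and $1\le r<d$. A function $f$ is *ruled of codimension $r$* if there is a family of pairwise disjoint nonempty sets, called *leaves*, with the following properties.

1. Each leaf is the intersection of $U$ with an affine subspace of dimension $d-r$, and $f$ is affine on it.
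2. The leaves cover $U$ up to a Lebesgue null set.
3. The leaves are given by countably many *charts*
$$\Phi(\eta,z)=A(\eta)+B(\eta)z\qquad(\eta\in V,\ z\in\mathbb R^{d-r}),$$
with $V\subset\mathbb R^r$ open and $A,B$ continuously differentiable. For each $\eta$, the map $\Phi(\eta,\cdot)$ parametrizes the affine hull of a leaf. Within a chart, different $\eta$ give different leaves.

For $1\le s<d$, let $\mathcal G_s$ be the class of $(p,C)$-smooth functions that are ruled of some codimension $r\le s$.

No bound is placed on the number of charts or on their derivatives.

### 1.5 Main results

Theorem 1 gives $R_n(\mathcal F(u,v))$ up to constants that do not depend on $u$ and $v$. The lower bound uses functions whose relevant directions are known coordinate axes. So letting the eigenvectors move costs only a constant factor. It follows that (2) implies the rate $n^{-2p/(2p+2s)}$, which answers the question above.

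Theorem 2 replaces $2s$ by the optimal value $s$ for ruled functions. These include all analytic functions satisfying (2). Theorem 3 describes the effect of the domain.

Two matters remain open. We do not determine the exact exponent under (2) alone, when the rank is not almost everywhere constant and the signs of the eigenvalues vary. We also make no claim about efficient computation.

### 1.6 Discussion of related results

The closest earlier results restrict how the directions change. Kohler, Krzyżak and Langer (2022) let the relevant coordinates differ between finitely many polytopes, with an error bound that grows with the number of polytopes. Cloninger and Klock (2021) treat Hölder functions of the nearest-point projection onto a manifold, with constants depending on its geometry. Wu and Maggioni (2024) give an efficient method when the manifold is a curve. These models allow rougher functions than ours. Our bounds involve no number of pieces and no measure of regularity of the directions.

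Ausset, Clémençon and Portier (2021) use sparsity of the gradient at a point, but the exponent in their rate contains the ambient dimension. We know of no earlier regression rate under pointwise spectral conditions such as (2).

Some related phenomena are known for convex functions. Optimal transport potentials inherit low entropy from a given low-dimensional target set (Hundrieser, Staudt and Munk, 2024). In our setting the set of gradients is unknown and convexity is not assumed. The entropy of convex functions also differs between polytopes and balls (Gao and Wellner, 2017), and our lower bound on the ball uses the disjoint caps familiar from that literature.

Several of our tools are classical.

- Lemma 3 is an elementary comparison principle of the kind used for the equations $\lambda_j(D^2f)=0$ by Harvey and Lawson (2009) and Blanc and Rossi (2019).
- Lemma 4 is a simple sampling inequality (cf. Narcowich, Ward and Wendland, 2005).
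- The existence of flat leaves in Lemma 6 is due to Chern and Lashof (1957) and Hartman and Nirenberg (1959). We include a proof because we need the charts.
- Caravenna and Daneri (2010) disintegrate volume along the flat faces of a convex function, which is related to Lemma 5.

What we add is the passage from these facts to sharp entropy bounds. It uses comparison along a hierarchy of grids, and the description of a ruled function by a short list of its leaves.

### 1.7 Notation

The coordinates of $x$ are $x^{(1)},\dots,x^{(d)}$, and $\|x\|$ is its Euclidean norm. We write $\|f\|_{\infty,S}=\sup_{x\in S}|f(x)|$, $\|f\|_\infty=\|f\|_{\infty,\Omega}$ and $t_+=\max\{t,0\}$. The relative boundary of a convex set $R$ is $\partial R$.

Positive constants $c,c_1,c_2,\dots$ depend only on $d,p,C,\sigma$ unless stated otherwise, and $c$ may change between occurrences. We write $\asymp$ for two-sided bounds with such constants.

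Given $u$ and $v$, merge their $2d$ entries into one nonincreasing list, keeping the order within each sequence. The first $d$ entries of this list are denoted by

$$\tau_1\ge\tau_2\ge\dots\ge\tau_d.$$

### 1.8 Outline

Section 2 defines the estimates and Section 3 states the results. The proofs are in Sections A to E.

## 2 Least squares estimates over covers

An *$\varepsilon$-cover* of $\mathcal F$ is a finite subset $\mathcal F^\varepsilon\subset\mathcal F$ such that every member of $\mathcal F$ is within $\varepsilon$ of it in the norm $\|\cdot\|_\infty$. Let $\mathcal N(\varepsilon,\mathcal F)$ be the smallest size of such a cover. For a cover of this size, set

$$m_n\in\arg\min_{f\in\mathcal F^\varepsilon}\frac1n\sum_{i=1}^n|Y_i-f(X_i)|^2,\tag{3}$$

with ties broken in a fixed order. All our upper bounds are attained by (3), with $\varepsilon$ chosen in the proofs. The estimate depends on the class but not on the distribution of $X$.

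## 3 Main results

For $0<\varepsilon\le1$ define

$$N_j(\varepsilon)=\max\Big\{1,\ \min\big\{\varepsilon^{-1/p},(\tau_j/\varepsilon)^{1/2}\big\}\Big\},\qquad H(\varepsilon)=\prod_{j=1}^dN_j(\varepsilon).$$

The function $H$ is continuous and nonincreasing, and $H(1)=1$. Hence there is a unique $\varepsilon_n\in(0,1]$ with

$$n\varepsilon_n^2=H(\varepsilon_n).\tag{4}$$

**Theorem 1.** *Let $\Omega=[0,1]^d$ and $\tau_1\ge1$. Then for all $n\ge1$,*

$$c_1\varepsilon_n^2\le R_n(\mathcal F(u,v))\le c_2\varepsilon_n^2 .$$

*The constants do not depend on $u$ or $v$.*

The condition $\tau_1\ge1$ says that curvature of order one is allowed in at least one direction.

**Corollary 1.**

**a)** *If $1\le a+b\le d$, then $R_n(\mathcal F_{a,b})\asymp n^{-2p/(2p+a+b)}$.*

**b)** *Let $1\le s\le d/2$. The minimax risk over all $(p,C)$-smooth functions satisfying (2) lies between $c_1n^{-2p/(2p+s)}$ and $c_2n^{-2p/(2p+2s)}$.*

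*Proof.* In a) we have $H(\varepsilon)=\varepsilon^{-(a+b)/p}$. The class in b) contains $\mathcal F_{s,0}$ and is contained in $\mathcal F_{s,s}$. ∎

**Remark 1.** Theorem 1 also gives the price of an approximate rank condition. Let $1\le k=a+b<d$, and replace the zero entries of $u$ and $v$ in the definition of $\mathcal F_{a,b}$ by $\tau\ge0$. Solving (4) gives the rate

$$\max\Big\{n^{-\frac{2p}{2p+k}},\ \min\Big\{n^{-\frac{2p}{2p+d}},\ \big(\tau^{(d-k)/2}/n\big)^{\frac{4p}{4p+2k+p(d-k)}}\Big\}\Big\}.$$

The $k$-dimensional rate survives exactly when $\tau=O(n^{-p/(2p+k)})$.

The next result allows the signs of the eigenvalues to vary without doubling the dimension.

**Theorem 2.** *Let $\Omega=[0,1]^d$ and $1\le s<d$. Then for all $n\ge2$,*

$$c_3\,n^{-\frac{2p}{2p+s}}\le R_n(\mathcal G_s)\le c_4\Big(\frac{(\log n)^{2s+2}}{n}\Big)^{\frac{2p}{2p+s}}.$$

*The same bounds hold for the class of $(p,C)$-smooth functions whose Hessian has the same rank, at most $s$, at Lebesgue almost every point.*

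**Remark 2.** A minor of the Hessian of a real analytic function vanishes either identically or only on a null set. The upper bound therefore covers every analytic $(p,C)$-smooth function satisfying (2). No quantitative analyticity is needed.

**Remark 3.** Let $\pi$ be the nearest-point projection onto a closed $s$-dimensional $C^2$ submanifold without boundary. Suppose every point of the cube is closer to the manifold than its reach. Then the fibres of $\pi$ in $U$ are leaves, and local normal frames give charts. So Theorem 2 applies to every $(p,C)$-smooth function of the form $g\circ\pi$, with a constant independent of the manifold.

The constants above depend on $d$. On the simplex this dependence is polynomial, whereas on the ball even the exponent must depend on $d$.

**Theorem 3.**

**a)** *Let $\Omega=\{x\in[0,1]^d:\sum_jx^{(j)}\le1\}$ and $1\le k=a+b\le d$. Then*

$$R_n(\mathcal F_{a,b})\le c_5\big(d^{k+1}/n\big)^{\frac{2p}{2p+k}},$$

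*where $c_5$ depends on $k,p,C,\sigma$ but not on $d$.*

**b)** *Let $\Omega$ be the closed Euclidean unit ball and $d\ge2$. Then*

$$R_n(\mathcal F_{1,0})\ge c_6\,n^{-\frac{4p+2}{4p+d+1}}.$$

*Outline of the proofs.* The difference of two members of $\mathcal F_{a,b}$ has at most $a+b$ Hessian eigenvalues of either sign, however their eigenvectors are placed. On a polytope, its extreme values are therefore attained on faces of dimension $a+b$. So it suffices to cover the restrictions to these faces. For general $u$ and $v$ we descend one dimension at a time, using mesh size about $1/N_j(\varepsilon)$ in dimension $j$.

For Theorem 2 we use that the Jacobian determinant of a chart is a polynomial along each leaf. Volume therefore cannot concentrate on a small part of a leaf, and about $K^s\log K$ random leaves pass through all $K^d$ cells of an interior grid. These leaves and the affine functions on them determine the function up to an error of order $K^{-p}$.

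# Supplementary material

## A Error bounds for the estimates

The two lemmas of this section are standard. We state them in the forms we need.

**Lemma 1.** *If the members of $\mathcal F$ are measurable and bounded by $C$ in absolute value, then for every $m\in\mathcal F$ the estimate (3) satisfies*

$$\mathbf E\int|m_n-m|^2\,d\mathbf P_X\le4\varepsilon^2+(16\sigma^2+8C^2)\frac{\log\mathcal N(\varepsilon,\mathcal F)}{n}.$$

*Proof.* Set $t=1/(4\sigma^2+2C^2)$. For $f\in\mathcal F^\varepsilon$ put $\Delta=f-m$, $e(f)=\int\Delta^2\,d\mathbf P_X$ and

$$Z_i(f)=|Y_i-f(X_i)|^2-|Y_i-m(X_i)|^2 .$$

By (1), and since $e^{-w}\le1-w/2$ for $w\in[0,1]$,

$$\mathbf E\{e^{-tZ_i(f)}\mid X_i\}\le e^{(-t+2\sigma^2t^2)\Delta(X_i)^2}\le e^{-t\Delta(X_i)^2/2}\le1-t\Delta(X_i)^2/4 .$$

Hence $\mathbf E\exp\big(nt\,e(f)/4-t\sum_iZ_i(f)\big)\le1$. Summing over the cover and applying Jensen's inequality gives

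$$\mathbf E\Big\{nt\,e(m_n)/4-t\sum_iZ_i(m_n)\Big\}\le\log\mathcal N(\varepsilon,\mathcal F).$$

Choose $f^*\in\mathcal F^\varepsilon$ with $\|f^*-m\|_\infty\le\varepsilon$. By (3), $\mathbf E\sum_iZ_i(m_n)\le\mathbf E\sum_iZ_i(f^*)\le n\varepsilon^2$. Rearranging completes the proof. ∎

**Lemma 2.** *Let $\mathbf P_X$ be uniform on $\Omega$. Let $\varphi_1,\dots,\varphi_N$ have disjoint supports and satisfy $\gamma\le\int\varphi_i^2\,d\mathbf P_X\le A/n$. If $\mathcal F$ contains $f_0+\sum_i\omega_i\varphi_i$ for all $\omega\in\{0,1\}^N$, then*

$$R_n(\mathcal F)\ge\frac{N\gamma}{16}\,e^{-A/(2\sigma^2)}.$$

*Proof.* Take independent $N(0,\sigma^2)$ noise. If $\omega$ and $\omega'$ differ in one entry, the Kullback–Leibler divergence between the laws of the samples is at most $\alpha=A/(2\sigma^2)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimate of $\omega$ has, for some $\omega$, at least $Ne^{-\alpha}/4$ wrong entries in expectation.

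Given $m_n$, choose $\hat\omega_i\in\{0,1\}$ to minimize the $L_2$ distance between $m_n$ and $f_0+\hat\omega_i\varphi_i$ on the support of $\varphi_i$. By the triangle inequality, each wrong entry contributes at least $\gamma/4$ to the squared error of $m_n$. ∎

We also use two facts about smooth functions.

**(F1)** Let $k\ge1$ and $0<\varepsilon\le1$. The $(p,C)$-smooth functions on $[0,1]^k$, or on the standard $k$-dimensional simplex, can be divided into at most $\exp(c\,\varepsilon^{-k/p})$ sets of diameter at most $\varepsilon$ in the supremum norm. Here $c$ depends only on $k,p,C$. This is the theorem of Kolmogorov and Tikhomirov (van der Vaart and Wellner, 1996, Theorem 2.7.1).

**(F2)** Let $0<\delta\le1$. If $\var\varphi\in C^{q+1}(\Omega)$ and its partial derivatives of order $l$ are bounded by $A\delta^{p-l}$ for $l=0,\dots,q+1$, then $\varphi$ is $(p,cA)$-smooth. To check the Hölder condition, use the derivatives of order $q+1$ when $\|x-z\|\le\delta$, and those of order $q$ otherwise.

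## B Geometric properties of the function classes

**Lemma 3.** *Let $f,g\in\mathcal F(u,v)$. If $R\subset\Omega$ is a compact convex set of dimension $j\ge1$ and $\tau_j<\infty$, then*

$$\|f-g\|_{\infty,R}\le\|f-g\|_{\infty,\partial R}+\tau_j\operatorname{diam}(R)^2 .\tag{5}$$

*In particular, if $\Omega$ is a polytope and $f,g\in\mathcal F_{a,b}$, then $|f-g|$ attains its maximum on a face of dimension $\min\{a+b,d\}$.*

*Proof.* Put $h=f-g$. The first $j-1$ entries of the merged list are $u_1,\dots,u_i$ and $v_1,\dots,v_l$ for some $i,l\ge0$ with $i+l=j-1$. Thus $u_{i+1}\le\tau_j$ and $v_{l+1}\le\tau_j$. By Weyl's inequality, at every point of $\Omega$,

$$\lambda_j(-D^2h)\le\lambda_{i+1}(D^2g)+\lambda_{l+1}(-D^2f)\le2\tau_j.\tag{6}$$

Fix $x_0\in R$ and $t>\tau_j$. Suppose that $h(x)+t\|x-x_0\|^2$ attains its maximum over $R$ in the relative interior. At that point,

$$w^\top(-D^2h)w\ge2t\|w\|^2$$

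for all $w$ in the $j$-dimensional direction space of $R$. The Courant–Fischer formula gives $\lambda_j(-D^2h)\ge2t$, which contradicts (6). Hence

$$\max_Rh\le\max_{\partial R}h+t\operatorname{diam}(R)^2 .$$

Let $t\downarrow\tau_j$ and interchange $f$ and $g$ to obtain (5).

For $\mathcal F_{a,b}$ we have $\tau_j=0$ whenever $j>a+b$. The last assertion follows by applying (5) to the faces of dimensions $d,d-1,\dots,a+b+1$. ∎

**Lemma 4.** *There are constants $\delta_0,c>0$ with the following property. If $h$ is $(p,2C)$-smooth on $[0,1]^d$, and $x,z\in[0,1]^d$ satisfy $\|x-z\|\le\delta\le\delta_0$, then*

$$|h(x)-h(z)|\le\tfrac12\|h\|_\infty+c\,\delta^p .$$

*Proof.* By scaling and equivalence of norms, there is $\Lambda\ge1$ such that

$$\sup_R\|\nabla P\|\le\frac{\Lambda}{2\ell}\|P\|_{\infty,R}$$

for every cube $R$ of side $\ell$ and every polynomial $P$ of degree at most $q$.

Set $\delta_0=1/\Lambda$, and choose a cube $R\subset[0,1]^d$ of side $\Lambda\delta$ containing $x$ and $z$. Let $P$ be the Taylor polynomial of $h$ of degree $q$ at $x$. Then $\|h-P\|_{\infty,R}\le c\delta^p$ and $|P(x)-P(z)|\le\frac12\|P\|_{\infty,R}$. These two bounds give the assertion. ∎

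**Lemma 5.** *Let $f$ be ruled of codimension $r$. Let $R$ be a closed axis-parallel box whose concentric double $2R$ lies in $U$. Divide each side of $R$ into $K\ge2\sqrt d$ equal parts. Then there are at most $cK^r\log K$ leaves whose union meets all $K^d$ resulting cells. The constant depends only on $d$.*

*Proof.* The three properties in Definition 3 are preserved by affine changes of coordinates, with $U$ replaced by its image. We may thus assume $R=[-1,1]^d$. Let $D$ be the interior of a cell, and let $D^*$ be the set of points of $2R$ that lie on a leaf meeting $D$. We first show that

$$\operatorname{vol}(D^*)\ge cK^{-r}.\tag{7}$$

Enumerate the charts. From the parameter set of each chart, delete those $\eta$ whose leaf occurs in an earlier chart. The deleted set is $\sigma$-compact, so the remaining set is Borel, and every leaf now occurs exactly once. The set of $\eta$ whose leaf meets $D$ is open.

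For a chart $\Phi$, put

$$J(\eta,z)=\det[\partial_\eta\Phi,\ \partial_z\Phi].$$

The first $r$ columns are affine in $z$, and the others do not depend on $z$. So for fixed $\eta$, the function $J$ is a polynomial of degree at most $r$ on the affine hull $F$ of the leaf.

Suppose that this leaf meets $D$ at a point $x$. Let $E$ be the ball in $F$ with centre $x$ and radius one. Then $F\cap D\subset E\subset2R$, and $F\cap D$ has diameter at most $2\sqrt d/K$. By equivalence of norms for polynomials on a unit ball,

$$\int_{F\cap D}|J|\le cK^{-(d-r)}\sup_E|J|\le cK^{-(d-r)}\int_{F\cap2R}|J| .$$

These integrals are with respect to Euclidean volume on $F$. That measure is a constant multiple of $dz$, so the inequality between the first and last terms also holds for $dz$.

Now integrate over the remaining $\eta$ whose leaf meets $D$, and sum over the charts. Each $\Phi$ is continuously differentiable and is injective on $\Phi^{-1}(U)$. The leaves cover almost all of $D$. The change of variables formula therefore gives

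$$(2/K)^d=\operatorname{vol}(D)\le cK^{-(d-r)}\operatorname{vol}(D^*),$$

which is (7).

Draw $N$ independent uniform points of $2R$ and take the leaves through them. By (7), the probability that some cell is missed is at most $K^d\exp(-cNK^{-r})$. This is less than one when $N$ is a sufficiently large multiple of $K^r\log K$. ∎

**Lemma 6.** *Let $f\in C^2(U)$ and $1\le r<d$. If $D^2f$ has rank $r$ almost everywhere, then $f$ is ruled of codimension $r$.*

*Proof.* The set where the rank exceeds $r$ is open and null, hence empty. So $O=\{x:\operatorname{rank}D^2f(x)=r\}$ is open and has full measure. For $x\in O$ put

$$L_x=(x+\ker D^2f(x))\cap U.$$

In the *first step* we construct a chart near a point $x_0\in O$. Use orthonormal coordinates $(y,z)\in\mathbb R^r\times\mathbb R^{d-r}$ in which $\ker D^2f(x_0)$ is the $z$-space. Then the block $f_{yy}(x_0)$ is invertible. So $(y,z)\mapsto(\nabla_yf(y,z),z)$ has a continuously differentiable local inverse

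$$\Phi(\eta,z)=(y(\eta,z),z).$$

We take it to be defined on a product of balls and to have values in $O$.

Write $\nabla f(\Phi(\eta,z))=(\eta,\beta(\eta,z))$. The derivative of this map has rank $r$. It is block triangular, with diagonal blocks $I_r$ and $\partial_z\beta$. Hence $\partial_z\beta=0$, that is, $\beta=\beta(\eta)$.

The partial Legendre transform $f^*(\eta,z)=\eta^\top y(\eta,z)-f(\Phi(\eta,z))$ satisfies

$$\nabla_zf^*=-\beta(\eta),\qquad\nabla_\eta f^*=y(\eta,z).$$

By the first identity, $f^*$ is affine in $z$. By the second, so is $y$. The coefficients of $y$ are linear combinations of its values at finitely many $z$, so they are continuously differentiable in $\eta$. We obtain two conclusions.

(i) The map $\Phi(\eta,\cdot)$ parametrizes a relatively open piece of an affine subspace on which $\nabla f$ is constant. Its direction space is contained in the kernel of the Hessian, and equals it by dimension.

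(ii) On this piece, $f_{yy}^{-1}=\partial_\eta y$ is an affine function.

In the *second step* we show that $\nabla f$ and $\ker D^2f$ are constant on all of $L_{x_0}$. Let $x_1\in L_{x_0}$ and $x_t=(1-t)x_0+tx_1$. Let $T$ be the set of $t\in[0,1]$ for which the gradient and the kernel at $x_t$ agree with those at $x_0$.

The first step applies at every such $x_t$, with the same coordinates. By (i), the set $T$ is open in $[0,1]$. By (ii), the matrix $f_{yy}(x_t)^{-1}$ is locally affine on $T$.

Suppose that $T\ne[0,1]$, and let $t^*>0$ be the smallest number not in $T$. There is an affine matrix function $G$ with $f_{yy}(x_t)G(t)=I_r$ for $t<t^*$. By continuity this identity holds at $t^*$, so the rank at $x_{t^*}$ is $r$. Also by continuity, $D^2f(x_{t^*})$ annihilates the $z$-space and $\nabla f(x_{t^*})=\nabla f(x_0)$. Thus $t^*\in T$, a contradiction.

It follows that the distinct sets $L_x$ partition $O$, and that $f$ is affine on each of them. Extend each $\Phi$ affinely to all $z$. Different $\eta$ give different leaves, because $\nabla_yf=\eta$ on the leaf. Countably many of these charts cover $O$. ∎

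## C Proof of Theorem 1

The proof has three steps. Write $\varepsilon=\varepsilon_n$, $N_j=N_j(\varepsilon)$ and $M_j=\lceil N_j\rceil$.

In the *first step* we find a small set on which the distance between two members of the class can be read off.

Let $k$ be the number of indices with $\tau_j\ge\varepsilon^{1-2/p}$. Since $\tau_1\ge1$ and $p\ge2$, we have $k\ge1$. Moreover,

$$N_j=\varepsilon^{-1/p}\quad(j\le k),\qquad\tau_j/M_j^2\le\varepsilon\quad(j>k).\tag{8}$$

Put $S_d=[0,1]^d$. For $k\le j<d$, let $S_j$ be the set of $x\in[0,1]^d$ for which there are distinct indices $i_{j+1},\dots,i_d$ such that

$$M_l\,x^{(i_l)}\in\mathbb Z\qquad(l=j+1,\dots,d).$$

This set is a union of at most $d!\prod_{l>j}(M_l+1)$ axis-parallel unit cubes of dimension $j$.

Let $j>k$, and divide each of these unit cubes into cubes $R$ of side $1/M_j$. At a point of $\partial R$, one further coordinate is a multiple of $1/M_j$. Hence $\partial R\subset S_{j-1}$. Also $\operatorname{diam}(R)^2=j/M_j^2$. For $f,g\in\mathcal F(u,v)$, Lemma 3 and (8) give

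$$\|f-g\|_{\infty,S_j}\le\|f-g\|_{\infty,S_{j-1}}+j\varepsilon .$$

Consequently,

$$\|f-g\|_\infty\le\|f-g\|_{\infty,S_k}+d^2\varepsilon.\tag{9}$$

In the *second step* we prove the upper bound.

The restriction of a member of $\mathcal F(u,v)$ to each unit cube of $S_k$ is $(p,C)$-smooth. Apply (F1) on each of these cubes. This divides $\mathcal F(u,v)$ into sets of diameter at most $\varepsilon$ with respect to $\|\cdot\|_{\infty,S_k}$. By (8), the logarithm of the number of sets is at most

$$c\,\varepsilon^{-k/p}\prod_{j>k}(M_j+1)\le cH(\varepsilon).$$

Choose one member from each nonempty set. By (9), these members form a $(1+d^2)\varepsilon$-cover. Lemma 1 and (4) now give

$$R_n(\mathcal F(u,v))\le c\varepsilon^2+cH(\varepsilon)/n\le c_2\varepsilon^2 .$$

In the *third step* we prove the lower bound.

Put $t_j=\min\{\tau_j,1\}$. Set $e_j=1$ if the $j$th entry of the merged list comes from $u$, and $e_j=-1$ otherwise. Define

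$$f_0(x)=\frac\rho2\sum_{j=1}^de_jt_j\,(x^{(j)})^2 .$$

Here $\rho\in(0,1/2]$ depends only on $d,p,C$ and is small enough that $f_0$ is $(p,C/2)$-smooth.

Let $I=\{j:\tau_j\ge\varepsilon\}$, which is nonempty. For $j\notin I$ we have $N_j=1$. For $j\in I$, using $p\ge2$,

$$M_j\le2\varepsilon^{-1/p},\qquad\varepsilon M_j^2\le4t_j .\tag{10}$$

Fix a nonzero infinitely differentiable function $\psi$ with compact support in $(0,1)$. For $\mathbf i\in\prod_{j\in I}\{0,\dots,M_j-1\}$ put

$$\varphi_{\mathbf i}(x)=\kappa\,\varepsilon\prod_{j\in I}\psi(M_jx^{(j)}-i_j).$$

These are $N=\prod_{j\in I}M_j\ge H(\varepsilon)$ functions with disjoint supports.

Let $\varphi$ be the sum of any subset of them. By (10) and (F2) with $\delta=\varepsilon^{1/p}$, the function $\varphi$ is $(p,c\kappa)$-smooth. By (10) and the Cauchy–Schwarz inequality,

$$|w^\top D^2\varphi(x)\,w|\le c\kappa\varepsilon\Big(\sum_{j\in I}M_j|w^{(j)}|\Big)^2\le c\kappa\sum_{j=1}^dt_j(w^{(j)})^2 .\tag{11}$$

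Choose the constant $\kappa$ so small that $\varphi$ is $(p,C/2)$-smooth and the last factor $c\kappa$ in (11) is at most $\rho/2$. Then $f=f_0+\varphi$ is $(p,C)$-smooth, and in the order of quadratic forms,

$$-\operatorname{diag}\big(t_j\mathbf 1_{\{e_j=-1\}}\big)\preceq D^2f(x)\preceq\operatorname{diag}\big(t_j\mathbf 1_{\{e_j=1\}}\big).$$

The numbers $\tau_j$ with $e_j=1$ form an initial segment of $u$, and those with $e_j=-1$ form an initial segment of $v$. By monotonicity of eigenvalues, $f\in\mathcal F(u,v)$.

All $\varphi_{\mathbf i}$ have the same squared $L_2$ norm $\gamma\asymp\varepsilon^2/N$. By (4), $\gamma\le c\varepsilon^2/H(\varepsilon)=c/n$. Lemma 2 gives

$$R_n(\mathcal F(u,v))\ge cN\gamma\ge c_1\varepsilon^2 .\qquad∎$$

## D Proof of Theorem 2

By Lemma 6, the second class in the theorem is contained in $\mathcal G_s$. In the case of rank zero the function is affine, and hence ruled by parallel hyperplanes. It therefore suffices to prove the upper bound for $\mathcal G_s$ and the lower bound for the smaller class. We use four steps.

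In the *first step* we locate the extreme values of differences.

Let $f\in\mathcal G_s$. At a point of a leaf, the quadratic form $D^2f$ vanishes on a subspace of dimension at least $d-s$. So it has at most $s$ eigenvalues of either sign. The union of the leaves is dense, and by continuity $f\in\mathcal F_{s,s}$.

Put $k=\min\{2s,d\}$, and let $S$ be the union of the $k$-dimensional faces of the cube. By Lemma 3, for all $f,\tilde f\in\mathcal G_s$ the maximum of $|f-\tilde f|$ is attained on $S$.

In the *second step* we find a few leaves of $f$ that come close to every point of $S$.

Let $J$ be a sufficiently large integer, and put $K=2^J$ and $\delta=1/K$. Cover $[\delta,1-\delta]$ by the intervals

$$[2^{-i-1},2^{-i}],\qquad[1-2^{-i},1-2^{-i-1}]\qquad(i=1,\dots,J-1).$$

The concentric double of each interval lies in $(0,1)$.

Consider the products of $d$ such intervals in which at least $d-k$ factors are $[\delta,2\delta]$ or $[1-2\delta,1-\delta]$. There are at most $cJ^{2s}$ of these boxes. For each $x\in S$, the point of $[\delta,1-\delta]^d$ nearest to $x$ lies in one of them.

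Apply Lemma 5 to each box. We obtain leaves $L_1,\dots,L_N$ with

$$N\le cJ^{2s+1}K^s,$$

such that every $x\in S$ is within $2\sqrt d\,\delta$ of a point of $\bigcup_iL_i\cap[\delta,1-\delta]^d$. By allowing repetitions, we can take the same $N$ for every $f$.

In the *third step* we encode $f$ by these leaves and prove the upper bound.

Choose $x_i\in L_i$, and let $\Pi_i$ be the orthogonal projection onto the direction space of $L_i$. Put $\varepsilon=\delta^p$. The *code* of $f$ is the list

$$\big(x_i,\ \Pi_i,\ f(x_i),\ \nabla f(x_i)\big)_{i=1,\dots,N},$$

with every entry rounded down to a multiple of $\varepsilon$. All entries are bounded by a constant, so the logarithm of the number of codes is at most $cNJ$.

Suppose that $f$ and $\tilde f$ have the same code. Mark the objects belonging to $\tilde f$ with a tilde, and put $h=f-\tilde f$. Choose $x\in S$ with $|h(x)|=\|h\|_\infty$. Choose $i$ and $z\in L_i\cap[\delta,1-\delta]^d$ with $\|x-z\|\le2\sqrt d\,\delta$.

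We have $z=x_i+\Pi_i(z-x_i)$. Define

$$\tilde z=\tilde x_i+\tilde\Pi_i(z-x_i).$$

Then $\|z-\tilde z\|\le c\varepsilon<\delta$ for large $J$. So $\tilde z\in U$, and therefore $\tilde z\in\tilde L_i$. Since both functions are affine on their leaves,

$$f(z)=f(x_i)+\nabla f(x_i)^\top\Pi_i(z-x_i),\qquad\tilde f(\tilde z)=\tilde f(\tilde x_i)+\nabla\tilde f(\tilde x_i)^\top\tilde\Pi_i(z-x_i).$$

The right-hand sides differ by at most $c\varepsilon$. The gradient of $\tilde f$ is bounded, so $|h(z)|\le c\varepsilon$. By Lemma 4,

$$\|h\|_\infty=|h(x)|\le c\varepsilon+\tfrac12\|h\|_\infty .$$

Thus $\|h\|_\infty\le c\varepsilon$. Choosing one function for each code that occurs, we get

$$\log\mathcal N(cK^{-p},\mathcal G_s)\le cK^s(\log K)^{2s+2}.$$

Lemma 1 bounds the risk by $cK^{-2p}+cK^s(\log K)^{2s+2}/n$. Taking

$$K\asymp\big(n/(\log n)^{2s+2}\big)^{1/(2p+s)}$$

proves the upper bound for large $n$. The remaining $n$ are covered by enlarging $c_4$.

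In the *fourth step* we prove the lower bound.

Use the functions constructed in the third step of Section C for the class $\mathcal F_{s,0}$. They depend only on the first $s$ coordinates. By (11), the corresponding block of the Hessian is at least $(\rho/2)I_s$. Their Hessians therefore have rank exactly $s$ everywhere, and the bound obtained there is $c\,n^{-2p/(2p+s)}$. ∎

## E Proof of Theorem 3

**a)** In this part, constants depend only on $k,p,C,\sigma$.

The simplex has $\binom{d+1}{k+1}\le d^{k+1}$ faces of dimension $k$. The vertices $w_0,\dots,w_k$ of such a face are unit coordinate vectors or the origin. Parametrize the face by

$$y\mapsto w_0+\sum_{l=1}^ky^{(l)}(w_l-w_0),$$

with $y$ in the standard $k$-dimensional simplex. Each derivative in $y$ is a signed sum of at most two coordinate derivatives in $x$. So a $(p,C)$-smooth function becomes a $(p,cC)$-smooth function of $y$.

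Apply (F1) on every face and use the last assertion of Lemma 3. This gives

$$\log\mathcal N(\varepsilon,\mathcal F_{a,b})\le c\,d^{k+1}\varepsilon^{-k/p}\qquad(0<\varepsilon\le1).$$

If $n\ge d^{k+1}$, the assertion follows from Lemma 1 with $\varepsilon=(d^{k+1}/n)^{p/(2p+k)}$. Otherwise it follows from the trivial bound $4C^2$ on the risk.

**b)** Put $\delta=n^{-2/(4p+d+1)}$. By a volume argument, there are $N\ge c\,\delta^{-(d-1)/2}$ unit vectors $w_i$ with pairwise distances at least $3\sqrt\delta$. On the ball define

$$\varphi_i(x)=\kappa\,\delta^p\Big(\frac{w_i^\top x-1+\delta}{\delta}\Big)_+^{q+2}.$$

A point $x$ in the support of $\varphi_i$ satisfies $\|x-w_i\|^2\le2\delta$. Since $2\sqrt2<3$, the supports are disjoint.

Consider the sum of any subset of the $\varphi_i$. At each point, its Hessian is a nonnegative multiple of one matrix $w_iw_i^\top$. By (F2), the sum is $(p,C)$-smooth for a sufficiently small constant $\kappa$. It therefore belongs to $\mathcal F_{1,0}$.

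The section of the ball by the hyperplane $w_i^\top x=1-t$ has volume proportional to $(2t-t^2)^{(d-1)/2}$. For uniform $X$, it follows that

$$\int\varphi_i^2\,d\mathbf P_X\asymp\delta^{2p+(d+1)/2}=\frac1n .$$

Lemma 2 gives

$$R_n(\mathcal F_{1,0})\ge cN/n\ge c\,\delta^{2p+1}=c\,n^{-\frac{4p+2}{4p+d+1}}.\qquad∎$$
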